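# A capacity theorem for Rational Speech Act reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much information can pragmatic inference add to what is literally said? Recursive reasoning in the Rational Speech Act (RSA) framework, and in its Rate–Distortion variant RD-RSA, improves an objective that rewards informative codes when the rationality parameter $\alpha$ exceeds one. We show that the recursion obeys a limit that can lie far below such codes. The limit holds at every depth, for every $\alpha>0$, for all utterance costs, and for binary or graded lexica. First, when meanings consist of independent attributes and utterances conjoin words about them, we give an exact single-letter formula for the best tradeoff between length and information. With suitable costs and $\alpha\to\infty$, one step of reasoning attains it. Second, for independent attributes and utterances of any logical form, inference adds on average at most one nat per attribute on which the literal meaning depends, beyond the values of those attributes. An utterance about $k$ out of $n$ fair binary features therefore conveys at most $2k$ bits on average, whereas for fixed $k$ and large $n$ a truthful code can convey about $k\log_2 n$. Third, over all priors on binary features, we determine the largest information conveyed as a function of $k$ and of the listener's background knowledge.

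## 1 Introduction

Listeners learn more from an utterance than it literally says (Grice, 1975). Someone who is told that a face has glasses may conclude that it has no hat. Levinson (2000) argued that such inferences let language overcome the slowness of articulation, and Sperber and Wilson (1986) argued that they set communication apart from coding. Both positions raise a quantitative question: how much information can inference supply?

The Rational Speech Act framework (Frank & Goodman, 2012; Goodman & Frank, 2016) makes this question precise. Zaslavsky, Hu, and Levy (2020) showed that RSA recursion is an alternating maximization of an information-theoretic tradeoff, and they introduced a Rate–Distortion variant, RD-RSA. In their basic setup, both objectives are optimized for $\alpha>1$ by a maximally informative speaker. If the recursion generally approached these optima, inference would be as powerful as coding. Other analyses have characterized the square lexica on which the $\alpha=1$ recursion becomes unambiguous (Yang et al., 2018) and related that recursion to optimal transport (Wang et al., 2020). Cheng and Cotterell (2026) bound how well meanings can be decoded under a given joint distribution of meanings and utterances. To our knowledge, it has remained open how informative a joint distribution the recursion can produce from a compositional lexicon.

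Here we answer this question for both models. Our main contributions are: (1) We show that every speaker in the recursion is a random mixture of simple speakers who follow a fixed scale. (2) For independent attributes and conjunctive utterances, we derive the exact tradeoff between length and information, and show that depth one suffices to reach it. (3) For independent attributes and arbitrary logical form, we prove a sharp limit of one nat of implicature per mentioned attribute. For correlated binary features, we find exactly how far background knowledge can raise this limit. (4) We show that the recursion can stay arbitrarily far from the optimum of its own objective, and that the limit fails if the logarithm in the speaker's utility is replaced by a power.

### The RSA and RD-RSA frameworks

A game consists of finite sets of meanings $\mathcal M$ and utterances $\mathcal U$, a positive prior $P(m)$, a lexicon $l(m,u)\in[0,1]$, and costs $C(u)\ge0$. Every meaning has an applicable utterance, that is, one with $l(m,u)>0$, and every utterance applies to some meaning. Starting from $L_0(m|u)\propto l(m,u)P(m)$, RSA defines, for $\alpha>0$ and $t\ge1$,

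$$S_t(u|m)\propto L_{t-1}(m|u)^{\alpha}e^{-\alpha C(u)},\qquad L_t(m|u)\propto S_t(u|m)P(m).\tag{1}$$

RD-RSA multiplies the speaker's weights by the previous marginal $S_{t-1}(u)$, starting from any positive $S_0(u)$. With $V_L=\log L(m|u)-C(u)$, RSA increases $\mathcal G_\alpha$ and RD-RSA decreases $\mathcal F_\alpha$, where

$$\mathcal G_\alpha=H_S(U|M)+\alpha\,\mathbb E_S[V_L],\qquad \mathcal F_\alpha=I_S(M;U)-\alpha\,\mathbb E_S[V_L].$$

A *recursive speaker* is any $S_t$ of either model, or any limit point of these speakers. We measure what it conveys by $I_S(M;U)$, since the best listener's expected surprisal is $H(M)-I_S(M;U)$. Logarithms are natural, and $h$ is the binary entropy function.

Meanings will be tuples of attributes, $m=(m_1,\dots,m_n)$. We say that $u$ *mentions* the attributes in $A(u)$ if $l(m,u)$ depends on $m$ only through those attributes. For example, *red or not square* mentions color and shape. This is a weak form of compositionality, which allows any logical form and any degrees of truth.

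## 2 Understanding recursive speakers as random scales

Our first observation is that recursion changes the speaker only through a weight on each utterance and an exponent on the lexicon. In both models,

$$S_t(u|m)\propto y_t(u)\,l(m,u)^{\alpha^t}\tag{2}$$

for some positive weights $y_t$. These weights absorb the prior, the costs, and all earlier reasoning. They may be very complicated, but they are the same for every meaning.

Call a deterministic speaker a *scale speaker* if it has the form

$$\sigma(m)=\arg\max_u\;Y(u)\,l(m,u)\tag{3}$$

for weights $Y\ge0$, with a positive and uniquely attained maximum at every $m$. For a binary lexicon, this speaker ranks the utterances once and for all and produces the first true one. This generalizes the scales of Horn (1972). By the random-utility representation of the Luce choice rule (Yellott, 1977), every speaker of the form (2) is a scale speaker with random weights, drawn independently of the meaning. The formal statement is Proposition 1 in the Supplementary Material (SM), which contains all proofs.

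Such randomization cannot add information. To bound what unlimited recursion conveys, it is therefore enough to bound what a scale conveys.

For example, suppose that the lexicon is binary and a scale uses $r$ utterances. Choosing one meaning for each of them gives an $r\times r$ triangular submatrix of the lexicon with nonzero diagonal. Hence no recursive speaker conveys more than the logarithm of the largest order of such a submatrix. This is a quantitative form, for all $\alpha$, of the necessity of the triangularity condition of Yang et al. (2018).

## 3 A single-letter Rate–Distortion theorem for inference

Suppose that the attributes are independent and that attribute $i$ has its own vocabulary, with lexicon $l_i$. The words may overlap, form scales, or be graded, and silence may be included as a word that is always true. An utterance selects one word $w_i(u)$ for each attribute and asserts their conjunction:

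$$l(m,u)=\prod_i l_i\big(m_i,w_i(u)\big).\tag{4}$$

The grammar may permit any set of such combinations, and the costs are arbitrary. Reasoning about one attribute can thus interact with reasoning about all the others.

We show that this interaction never improves on the best separate treatment of the attributes. Assign any length $c_i(w)$ to each word, and let $\Sigma_i$ be the finite set of scale speakers for attribute $i$ alone. Then every recursive speaker satisfies, for all $\lambda\ge0$,

$$I_S(M;U)-\lambda\,\mathbb E\sum_i c_i(w_i(U))\;\le\;\sum_i\max_{\sigma\in\Sigma_i}\Big[H(\sigma(M_i))-\lambda\,\mathbb E\,c_i(\sigma(M_i))\Big].\tag{5}$$

Equality is approached by $S_1$ as $\alpha\to\infty$, when all combinations are grammatical and the costs are suitably chosen (SM, Proposition 2). Equation (5) therefore gives the exact concave envelope of the achievable pairs of length and information. It is *single-letter* in Shannon's sense: it refers to one attribute at a time, although the recursion runs over exponentially many meanings.

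For binary features the formula is explicit. Suppose that feature $i$ is present with probability $p_i\le 1/2$, and that a speaker may call it present, call it absent, or stay silent. If the expected number of words is $k$, then

$$I_S(M;U)\le\lambda k+\sum_i\max\{h(p_i)-\lambda p_i,\,0\}\qquad\text{for all }\lambda\ge0.\tag{6}$$

This resembles reverse water-filling in Rate–Distortion theory. The optimal speaker names every present feature that is rare enough and says nothing else. The listener concludes that the rare features left unnamed are absent, which is the familiar exhaustive interpretation (van Rooij & Schulz, 2004). With words for present features and a constant cost per word, this is what the depth-one speaker does as $\alpha\to\infty$.

Deeper recursion can still improve on $S_1$ in a particular game with fixed $\alpha$ and costs. What it cannot do is cross the frontier that depth one already reaches.

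## 4 Properties of the limit

We now drop assumption (4) and allow utterances of any logical form. The results follow from one inequality that holds for all priors (SM, Proposition 3).

### One nat per attribute

If the attributes are independent, with marginals $P_i$, then

$$I_S(M;U)\;\le\;\mathbb E\sum_{i\in A(U)}\frac{h(P_i(M_i))}{P_i(M_i)}\;\le\;\mathbb E\sum_{i\in A(U)}\Big[\log\frac1{P_i(M_i)}+1\Big]\tag{7}$$

(SM, Proposition 4). The logarithmic terms are the information in the values of the mentioned attributes. Everything else that the listener learns, about any number of unmentioned attributes, amounts to at most one nat per mentioned attribute. In particular, when each word names the value of an attribute, the pragmatic listener's expected utility exceeds the literal listener's by at most one nat per word. The exhaustive speaker of Section 3 attains the first bound, and approaches the second when features are rare.

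For fair binary features, (7) gives two bits per mentioned feature. Inference can thus double the literal information in a conjunction of features, and can do no more. Large departures from this average are also rare. If no utterance mentions more than $k$ features, then any listener gains $r\ge2k$ bits or more with probability at most $\exp(-(r-2k)^2/2r)$.

### Correlated attributes and background knowledge

Correlations let an utterance convey more. For binary features, we measure the listener's background knowledge by $n\log2-H(M)$. Suppose that this is at most $D$, and that on average at most $k$ features are mentioned. Then, for every prior,

$$I_S(M;U)\le k\,\frac{h(p)}{p},\qquad\text{where }p\in(0,\tfrac12]\text{ solves }\;k\,\frac{\log2-h(p)}{p}=D.\tag{8}$$

For every integer $k\ge1$ and every $D\ge0$, this is the exact supremum over games, and it is approached at depth one (SM, Proposition 5). It equals $2k$ bits at $D=0$ and grows like $k\log(D/k)$ nats for large $D/k$. Each additional bit per word eventually requires twice as much background knowledge.

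A second bound covers priors with extensive correlations. Suppose that each value of each attribute has probability at least $\beta$, given any values of the earlier attributes. Then

$$I_S(M;U)\le 2\,\mathbb E|A(U)|\,\log(2/\beta),\tag{9}$$

whatever the number of attributes (SM, Proposition 4). This includes Markov chains and mixtures of independent models whose parameters are bounded away from zero.

### Coding or inference?

Take $n$ fair features and no costs, and let the utterances be the conjunctions of at most $k$ present features, with $k$ fixed. Two agents who agree on a code in advance can convey $\log\binom nk-o(1)$ nats without ever saying anything false. The recursion conveys at most $2k$ bits.

It follows that for $\alpha>1$ both models miss the optimum of their own objective by at least

$$(\alpha-1)\Big(\log\tbinom nk-2k\log2\Big)-o(1),\tag{10}$$

at every depth (SM, Proposition 6). This gap grows without bound with $n$. Perturbing the costs does not lift the limit on information, and neither does making the words graded.

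### The roles of $\alpha=1$ and of the logarithm

The limit can be escaped if literal meanings depend on attributes that the utterance does not mention. Suppose that this dependence changes $\log l$ by at most $\varepsilon$. For fair features, the information at depth $t$ is then at most $2\,\mathbb E|A(U)|+4\alpha^t\varepsilon$ nats (SM, remark after Proposition 3). The critical value $\alpha=1$ of Zaslavsky et al. (2020) reappears here: only above it can the recursion amplify a non-compositional part of the lexicon.

The limit also depends on the logarithmic utility. Replace $\log L$ by $(L^\rho-1)/\rho$ for any $\rho\neq0$. The case $\rho=1$ is the action-based utility considered by Qing and Franke (2015). With tuned costs and large $\alpha$, a single word about $n$ independent features can then convey $\log n-\log\log n-O(1)$ nats at depth one. RSA conveys less than two nats in the same games (SM, Proposition 7).

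## 5 Discussion

Zaslavsky et al. (2020) proposed that Rate–Distortion theory can describe both coding and inference. Our results say how the two differ within their models. A code may be any truthful map from meanings to utterances. Recursive inference is confined to mixtures of scales, and for independent attributes with conjunctive utterances this restriction has its own exact Rate–Distortion tradeoff. In that setting, the results also give a rationale for shallow reasoning, since one step of quantity implicature already reaches the frontier.

The bounds do not involve $\alpha$, recursion depth, or costs, which are the parameters usually fitted to data. Given the prior and the attributes on which literal meanings depend, behavior that exceeds the bounds would rule out all settings of these parameters at once, in both models. We have not carried out such a test.

The bounds of Section 4 are weak for utterances that depend on many attributes, such as quantified sentences, and can be weak in small contexts where background knowledge is large. We do not claim that the constant in (9) is sharp. Models whose listeners marginalize over latent lexica (Bergen, Levy, & Goodman, 2016) need not satisfy (2), and their capacity remains open.

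---

# Supplementary Material

Throughout, $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$ is a product of finite sets and $\mathcal M\subseteq\mathcal X$. We write $M_{<i}$ for the attributes before $i$ and $M_{-i}$ for all attributes other than $i$. Our bounds are continuous in $S$, so it suffices to prove them at finite depth.

## 1 Understanding recursive speakers as random scales

**Proposition 1 (Random scales).** *In RSA and RD-RSA, $S_t$ has the form (2) for every $t\ge1$. Moreover, there are random positive weights $Y$, independent of $M$, that almost surely define a scale speaker $\sigma_Y$ and satisfy*

$$S_t(u|m)=\Pr[\sigma_Y(m)=u],\qquad I_{S_t}(M;U)\le\mathbb E_Y\,H(\sigma_Y(M)).$$

*Proof.* Suppose that $L_{t-1}(m|u)=x(m)\,y(u)\,l(m,u)^{\alpha^{t-1}}$ with $x,y>0$. This holds for $t=1$. In the speaker's update, $x(m)^\alpha$ cancels on normalization. The cost factor, and the factor $S_{t-1}(u)$ in RD-RSA, are positive functions of $u$. This gives (2), and $S_t(u)>0$ because $u$ applies to some meaning. Normalizing the speaker and applying Bayes' rule only multiply by positive functions of $m$ and of $u$, which completes the induction.

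Let $E_u$ be independent exponential variables with mean one, and set $Y(u)=(y_t(u)/E_u)^{1/\alpha^t}$. Maximizing $Y(u)l(m,u)$ is the same as minimizing $E_u/(y_t(u)l(m,u)^{\alpha^t})$ over the applicable utterances. These variables are independent exponentials with rates $y_t(u)l(m,u)^{\alpha^t}$. The minimum is therefore almost surely unique, and it occurs at $u$ with probability $S_t(u|m)$.

Finally, put $U=\sigma_Y(M)$. Independence of $Y$ and $M$ gives $I(M;U)\le I(M;U,Y)=I(M;U|Y)=\mathbb E_Y H(\sigma_Y(M))$. ∎

For $\alpha=1$, the form (2) is the invariance of cross-ratios under Sinkhorn scaling used by Wang et al. (2020).

## 2 Derivation of the single-letter theorem

Let $\mathcal M=\mathcal X$ and $P=\prod_iP_i$. Attribute $i$ has a finite vocabulary $\mathcal W_i$, each of whose words applies to some value. The lexicon is given by (4), where $u\mapsto(w_1(u),\dots,w_n(u))$ is any map into $\prod_i\mathcal W_i$.

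**Proposition 2 (Single-letter formula).** *For any functions $c_i:\mathcal W_i\to\mathbb R$ and any $\lambda\ge0$, every recursive speaker satisfies (5). If $\mathcal U=\prod_i\mathcal W_i$, there are additive costs for which $S_1$ of either model approaches equality as $\alpha\to\infty$.*

*Proof.* By Proposition 1, it suffices to prove (5) when $U=\sigma_Y(M)$ for a fixed scale speaker. We start from the inequality of Han (1978), in the form

$$H(U)=\sum_iI(M_i;U|M_{<i})\le\sum_iI(M_i;U|M_{-i})=\sum_iH(U|M_{-i}).\tag{S1}$$

The middle step holds because $H(M_i|M_{<i})=H(M_i|M_{-i})$ by independence, while $H(M_i|U,M_{<i})\ge H(M_i|U,M_{-i})$.

Fix $i$ and $m_{-i}$. For $w\in\mathcal W_i$, define

$$Y'(w)=\max_{u:\,w_i(u)=w}\;Y(u)\prod_{j\ne i}l_j(m_j,w_j(u)),$$

where an empty maximum is zero. Let $u$ be the utterance chosen at $(x,m_{-i})$. Since $u$ is the unique maximizer in (3), its word $w_i(u)$ is the unique maximizer of $Y'(w)l_i(x,w)$, and this maximum is positive. For the same reason, $u$ is the unique maximizer in the definition of $Y'(w_i(u))$.

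Thus, given $M_{-i}=m_{-i}$, we have $w_i(U)=\sigma(M_i)$ for some $\sigma\in\Sigma_i$, and $U$ and $w_i(U)$ determine each other. The conditional law of $M_i$ is $P_i$. Hence

$$H(U|M_{-i}=m_{-i})-\lambda\,\mathbb E[c_i(w_i(U))\mid M_{-i}=m_{-i}]$$

is at most the $i$-th maximum in (5). Averaging over $m_{-i}$, summing over $i$, and using (S1) proves (5).

For the second claim, let $\sigma_i$ attain the $i$-th maximum, with weights $Y_i$. We may assume $Y_i>0$, since replacing zero weights by sufficiently small ones preserves all unique maxima. Put $Z_i(w)=\sum_xP_i(x)l_i(x,w)$ and

$$C(u)=C_0-\sum_i\log\big(Y_i(w_i)Z_i(w_i)\big),$$

with $C_0$ large enough that $C\ge0$. Then

$$L_0(m|u)e^{-C(u)}=e^{-C_0}P(m)\prod_iY_i(w_i)\,l_i(m_i,w_i).$$

As $\alpha\to\infty$, $S_1$ converges in both models to the speaker $m\mapsto(\sigma_1(m_1),\dots,\sigma_n(m_n))$, which gives equality by independence. ∎

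To obtain (6), give silence length zero and the other words length one. A constant scale speaker for a binary feature must be silent, and has value zero. A non-constant one has entropy $h(p_i)$ and expected length at least $p_i$. Naming the feature exactly when it is present attains both.

For tightness with a constant cost $\kappa$ per word, let the utterances be all conjunctions of present features. Naming a present feature $i$ changes the depth-one utility by $\log(1/p_i)-\kappa$. If no $p_i$ equals $e^{-\kappa}$, the limiting speaker names exactly the present features with $p_i<e^{-\kappa}$. Since $h(p)/p$ is strictly decreasing, each optimal set $\{i:h(p_i)>\lambda p_i\}$ arises from some $\kappa>0$.

## 3 Properties of the limit

### 3.1 An inequality for arbitrary priors

We will view a scale as a decision list (Rivest, 1987). The closest published result is due to Lovett, Wu, and Zhang (2020). For fair bits and rules on at most $k$ variables, they show that with probability $1-\delta$ the first matching rule belongs to a set of $(2+\frac1k\log\frac1\delta)^{O(k)}$ rules. For such lists, a bound of $2k$ bits on the entropy of the matching rule also follows from (S1) and the sensitivity argument of Boppana (1997). We need exact constants and general priors, so we give a direct proof.

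Fix $s\in(0,1)$ and a positive reference distribution $\pi$ on $\mathcal X$. Let $a_i(x)$ and $b_i(x)$ be the minimum and maximum of $\pi(m_i=x\mid m_{<i})$ over $m_{<i}$, and define

$$\theta_i(x)=\frac{1-(1-a_i(x))^s}{b_i(x)^s}.$$

A *subcube* $T$ fixes the coordinates in some set $A$ to values $z_i$. Its weight is $\theta(T)=\prod_{i\in A}\theta_i(z_i)$. In a list $T_1,T_2,\dots$ of subcubes, the *cell* of $T_j$ is $R_j=T_j\setminus\bigcup_{j'<j}T_{j'}$.

**Lemma.** *Every finite list of subcubes satisfies $\sum_j\theta(T_j)\,\pi(R_j)^s\le1$.*

*Proof.* Let $\Pi$ be the class of distributions under which the probability of $m_i=x$, given any earlier values, lies in $[a_i(x),b_i(x)]$. Classes of this kind were introduced by Santha and Vazirani (1986). Write $\bar\pi(R)$ for the supremum of the probability of $R$ over $\Pi$. We prove the inequality with $\bar\pi$ in place of $\pi$, by induction on $n$. For $n=0$, all weights are one and only the first cell is nonempty.

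For $n\ge1$, put $f(v)=1-(1-v)^s$, and define

$$\mu(x)=f(a_1(x))\quad(x\in\mathcal X_1),\qquad \mu(*)=1-\sum_{x\in\mathcal X_1}\mu(x).$$

The function $f$ is increasing and convex on $[0,1]$, with $f(0)=0$, so it is superadditive. If $p$ is the first marginal of any member of $\Pi$, then

$$\sum_{x\in B}\mu(x)\le f(p(B))\qquad\text{for all }B\subseteq\mathcal X_1.\tag{S2}$$

Taking $B=\mathcal X_1$ shows that $\mu$ is a probability distribution on $\mathcal X_1\cup\{*\}$.

Say that $T_j$ has *type $x$* if it fixes the first coordinate to $x$, and is *free* if it does not fix that coordinate. Let $T_j'$ be its projection onto the remaining coordinates. Let $\Lambda_*$ be the list of projections of the free subcubes. Let $\Lambda_x$ be the list of projections of those that are free or of type $x$. All lists keep the original order.

For $\xi\in\mathcal X_1\cup\{*\}$, let $r_j(\xi)$ be the $s$-th power of the upper probability of the cell of $T'_j$ in $\Lambda_\xi$, taken over the corresponding class on coordinates $2,\dots,n$. Set $r_j(\xi)=0$ if $T_j'$ is not in that list. By induction,

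$$\sum_j\theta(T_j')\,r_j(\xi)\le1\qquad\text{for every }\xi.\tag{S3}$$

The section of $R_j$ at $m_1=x$ is the cell of $T_j'$ in $\Lambda_x$. Conditioning a member of $\Pi$ on $m_1=x$ gives a member of the class on the remaining coordinates. Therefore

$$\bar\pi(R_j)^s\le\sup_p\Big(\sum_xp(x)\,r_j(x)^{1/s}\Big)^s,\tag{S4}$$

where $p$ ranges over first marginals of members of $\Pi$. We claim that

$$\theta(T_j)\,\bar\pi(R_j)^s\le\theta(T_j')\sum_\xi\mu(\xi)\,r_j(\xi).\tag{S5}$$

If $T_j$ has type $x$, then (S4) is at most $b_1(x)^sr_j(x)$. Since $\theta_1(x)b_1(x)^s=\mu(x)$, the claim follows.

If $T_j$ is free, then $\theta(T_j)=\theta(T'_j)$. Also $0\le r_j(x)\le r_j(*)$, because inserting subcubes into a list can only shrink a cell. For fixed $p$, the expression in (S4) is a norm of the vector $(r_j(x))_x$, and hence is convex. The sum in (S5) is affine in this vector. It thus suffices to compare them at the vertices of the box $[0,r_j(*)]^{\mathcal X_1}$. At the vertex that vanishes exactly on $B$, the required inequality is

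$$(1-p(B))^s\,r_j(*)\le\Big(1-\sum_{x\in B}\mu(x)\Big)r_j(*),$$

which is (S2). This proves (S5). Summing it over $j$ and applying (S3) completes the induction. ∎

Now put $\theta(m,u)=\prod_{i\in A(u)}\theta_i(m_i)$, and let $\|g\|=\big(\sum_{m\in\mathcal M}\pi(m)|g(m)|^{1/s}\big)^s$. Sums of such norms define the information measure of Sibson (1969).

**Proposition 3 (General inequality).** *For every prior $P$, every positive $\pi$ on $\mathcal X$, and every $s\in(0,1)$, each recursive speaker satisfies*

$$\sum_u\big\|\theta(\cdot,u)\,S(u|\cdot)\big\|\le1\tag{S6}$$

*and*

$$(1-s)\,I_S(M;U)\le s\,D[P\|\pi]+\mathbb E\log\frac1{\theta(M,U)}.\tag{S7}$$

*Proof.* The left side of (S6) is convex in $S$, so by Proposition 1 we may take $S$ to be a scale speaker $\sigma_Y$.

For each $u$, consider each assignment $z$ to $A(u)$ that occurs in $\mathcal M$. The lexicon has a single value $l(z,u)$ on the meanings that extend $z$. If this value is positive, include the subcube $T_{u,z}$ defined by $z$. List these subcubes in decreasing order of $Y(u)l(z,u)$, breaking ties arbitrarily, and denote their cells by $R_{u,z}$.

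A meaning $m$ belongs to exactly one listed subcube for each utterance that applies to it. The first of these belongs to $\sigma_Y(m)$. Hence, on $\mathcal M$,

$$\theta(m,u)\,S(u|m)=\sum_z\theta(T_{u,z})\,\mathbf 1[m\in R_{u,z}].$$

By the triangle inequality, the norm of this function is at most $\sum_z\theta(T_{u,z})\pi(R_{u,z})^s$. Summing over $u$ and applying the Lemma gives (S6).

Next, let $S$ be any speaker satisfying (S6), let $L$ be its Bayesian listener, and let $N_u$ be the $u$-th term of (S6). For $S(u)>0$, Jensen's inequality under $L(\cdot|u)$ gives

$$\log N_u\ge\mathbb E\Big[\log\theta(M,u)+\log S(u|M)-s\log\frac{L(M|u)}{\pi(M)}\;\Big|\;U=u\Big].$$

We have $\mathbb E\log(L(M|U)/\pi(M))=I_S(M;U)+D[P\|\pi]$. A second application of Jensen's inequality therefore yields

$$0\ge\log\sum_uN_u\ge\sum_uS(u)\log\frac{N_u}{S(u)}\ge\mathbb E\log\theta(M,U)+(1-s)I_S(M;U)-s\,D[P\|\pi].$$

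This is (S7). ∎

*Remark.* Suppose that $l=l^\circ e^{\eta}$, where $|\eta(m,u)|\le\varepsilon$ and the sets $A(u)$ are those of $l^\circ$. By (2), $S_t\le e^{2\alpha^t\varepsilon}S^\circ$, where $S^\circ(u|m)\propto y_t(u)l^\circ(m,u)^{\alpha^t}$. The speaker $S^\circ$ is a mixture of scale speakers for $l^\circ$, so it satisfies (S6). Thus (S6) holds for $S_t$ with right side $e^{2\alpha^t\varepsilon}$, and (S7) holds with an additional term $2\alpha^t\varepsilon$. For fair features, take $\pi=P$ and $s=1/2$. Then $\theta_i=\sqrt2-1>1/e$, which gives the bound stated in Section 4.

### 3.2 Bounds per mentioned attribute

**Proposition 4 (Information per attribute).** *Let $\mathcal M=\mathcal X$. The following statements hold for every recursive speaker:*

1. *If the attributes are independent, then (7) holds.*
2. *If $P(m_i=x\mid m_{<i})\ge\beta>0$ for all $i$, $x$, and $m_{<i}$, then (9) holds.*
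3. *If $P$ is uniform on $\{0,1\}^n$ and $|A(u)|\le k$ for all $u$, where $k\ge1$, then for every listener $L$ and every $r\ge2k$,*

$$\Pr\big[L(M|U)\ge2^rP(M)\big]\le e^{-(r-2k)^2/(2r)}.$$

*Proof.* In all three cases we take $\pi=P$.

For the first statement, write $p=P_i(x)$, so that $\theta_i(x)=(1-(1-p)^s)/p^s$. At $s=1$ this equals one, and the derivative of its logarithm in $s$ is $h(p)/p$. Dividing (S7) by $1-s$ and letting $s\uparrow1$ gives the first inequality in (7). The second follows from $-(1-p)\log(1-p)\le p$.

For the second statement, $\theta_i(x)\ge1-(1-\beta)^s\ge s\beta$. Take $s=1/2$ in (S7).

For the third statement, the case $r=2k$ is trivial, so assume $r>2k$. The set $B_u=\{m:L(m|u)\ge2^rP(m)\}$ has probability at most $2^{-r}$. Here $\theta_i=2^s-1<1$, so $\theta(m,u)\ge(2^s-1)^k$. Hölder's inequality and (S6) give

$$\Pr[M\in B_U]\le\sum_u\|S(u|\cdot)\|\,P(B_u)^{1-s}\le2^{-r(1-s)}(2^s-1)^{-k}.$$

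With $2^s=r/(r-k)$, the right side is $\exp(-r[\log2-h(k/r)])$. Pinsker's inequality gives $\log2-h(k/r)\ge2(\frac12-\frac kr)^2$, which proves the claim. ∎

### 3.3 Background knowledge

The function $(\log2-h(p))/p$ decreases strictly from $\infty$ to $0$ on $(0,\frac12]$. For $k>0$ and $D\ge0$, equation (8) therefore defines a unique $p$. Write $F=kh(p)/p$.

**Proposition 5 (Exact dependence on background knowledge).** *Let $\mathcal M\subseteq\{0,1\}^n$ and $n\log2-H(M)\le D$. Every recursive speaker with $\mathbb E|A(U)|\le k$ has $I_S(M;U)\le F$.*

*For integer $k\ge1$, the supremum over all $n$ and all such games and speakers is $F$. It is approached by $S_1$ of either model, with a binary lexicon whose utterances are the conjunctions of at most $k$ present features. The costs can be zero if $D>0$, and arbitrarily small if $D=0$.*

*Proof.* If $D=0$, the prior is uniform and the upper bound is (7). Otherwise $p<1/2$. Take $\pi$ uniform and choose $s\in(0,1)$ with $2^{-s}=1-p$. Then $\theta_i=p/(1-p)<1$, and (S7) gives

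$$(1-s)\,I_S(M;U)\le sD+k\log\frac{1-p}p.$$

Since $F+D=(k/p)\log2$, we have

$$s(F+D)+k\log\frac{1-p}p=\frac kp\log\frac1{1-p}+k\log\frac{1-p}p=F.$$

The right side of the preceding inequality is therefore $(1-s)F$, which proves the upper bound.

For the lower bound, generate the features in order. Each is present with probability $p$ until $k$ present features have occurred, and with probability $1/2$ afterwards. Let $T$ be the position of the $k$-th present feature, or $n$ if there is none. Then $\mathbb ET\uparrow k/p$ as $n\to\infty$. By the chain rule,

$$n\log2-H(M)=\mathbb ET\,(\log2-h(p))\le D.$$

Let $\sigma(m)$ name the first $k$ present features, or all of them if there are fewer. The utterance $\sigma(M)$ and the prefix $(M_1,\dots,M_T)$ determine each other, so $H(\sigma(M))=\mathbb ET\,h(p)\to F$. It remains to show that $\sigma(m)$ uniquely maximizes the depth-one utility. Then $S_1\to\sigma$ as $\alpha\to\infty$, for each $n$.

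Suppose first that $p=1/2$, and take $C(u)=\eta\sum_{i\in u}i$ with $0<\eta<(\log2)/(kn)$. The utility of a true conjunction is a constant plus $|u|\log2-C(u)$. It is maximized by the longest true conjunction with the smallest sum of indices, which is $\sigma(m)$.

Now suppose that $p<1/2$ and $C=0$. Let $q(u)$ be the prior probability that $u$ is true. Since $L_0(m|u)=P(m)/q(u)$ for true $u$, we must show that $\sigma(m)$ uniquely minimizes $q$ among the true conjunctions. Adding a feature strictly decreases $q$. This settles the case of at most $k$ present features, and otherwise restricts attention to conjunctions of size $k$.

Consider replacing $i\in u$ by $i+1\notin u$. The change in $q$ is the sum, over meanings that satisfy $u$ and have $(m_i,m_{i+1})=(1,0)$, of the change in probability when these two values are swapped. The swap preserves the probability unless exactly $k-1$ earlier features are present. In that case it multiplies the probability by $2(1-p)>1$. Thus $q$ does not decrease. It increases strictly if $i\ge k$, because some meaning in the sum then has exactly $k-1$ earlier features present.

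Any other true conjunction of size $k$ is obtained from $\sigma(m)$ by a sequence of such replacements, moving the largest index first. Its largest index exceeds $T\ge k$, so at least one replacement increases $q$ strictly. ∎

### 3.4 Coding and the logarithmic utility

**Proposition 6 (Gap to the optimum).** *Fix $k\ge1$ and let $n\to\infty$. Let $P$ be uniform on $\{0,1\}^n$, let the utterances be the conjunctions of at most $k$ present features, and let $C=0$. Some truthful deterministic speaker has $I(M;U)\ge\log\binom nk-o(1)$. For fixed $\alpha>1$, every recursive speaker, with any listener, misses the optimal values of $\mathcal G_\alpha$ and $\mathcal F_\alpha$ by at least (10).*

*Proof.* Independently for each meaning, choose a uniformly random set of $k$ present features. Use the empty conjunction if there are fewer than $k$. This last event has prior probability $\delta_n$, which is exponentially small in $n$. By symmetry, two independent meanings receive the same utterance with probability at most

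$$2^{-n}+\binom nk^{-1}+\delta_n^2,$$

averaged over the choice of code. Some code does at least this well. Entropy is at least the negative logarithm of the collision probability, so this code has $I(M;U)=H(U)\ge\log\binom nk-o(1)$.

For a fixed speaker, the Bayesian listener optimizes both objectives, and gives

$$\mathcal G_\alpha=H_S(U)+(\alpha-1)I_S(M;U)-\alpha H(M),\qquad \mathcal F_\alpha=\alpha H(M)-(\alpha-1)I_S(M;U).$$

Every speaker has $H_S(U)\le\log|\mathcal U|=\log\binom nk+o(1)$. Every recursive speaker has $I_S(M;U)\le2k\log2$ by (7). Comparing with the code proves the claim. ∎

**Proposition 7 (Power utilities escape the limit).** *Fix $\rho\ne0$. Let the depth-one speaker choose among true utterances with probability proportional to $\exp\big(\alpha[(L_0(m|u)^\rho-1)/\rho-C(u)]\big)$. For all large $n$, there is a game with $n$ independent binary features and utterances of at most one word in which, as $\alpha\to\infty$,*

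$$I(M;U)\ge\log n-\log\log n-O(1).$$

*In the same game, every recursive speaker has $I_S(M;U)<2$.*

*Proof.* Let feature $i$ be present with probability $p_i$, where $\frac12>p_1>\dots>p_n>\frac13$. Choose these probabilities generically, so that the values $z(m)=P(m)^\rho$ are distinct. Word $i$ is true when feature $i$ is present. The empty utterance is always true, and is made so costly that it maximizes utility only when no word is true. By (7), every recursive speaker conveys at most $3h(1/3)<2$ nats.

Up to a constant, the modified utility of a true word $i$ is $g_iz(m)-C(i)$, where $g_i=p_i^{-\rho}/\rho$. For either sign of $\rho$, $g_i$ is strictly increasing in $i$.

Each meaning has probability at most $(2/3)^n$. For large $n$, we can therefore choose $0<\tau_1<\dots<\tau_{n-1}$, none of them a value of $z$, that divide the range of $z(M)$ into $n$ intervals of probability at most $2/n$. Let $J$ be the index of the interval containing $z(M)$. Then $H(J)\ge\log(n/2)$. Set

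$$C(1)=0,\qquad C(i+1)=C(i)+(g_{i+1}-g_i)\tau_i.$$

The utilities assigned by this formula to words $i+1$ and $i$ differ by $(g_{i+1}-g_i)(z-\tau_i)$. Utility thus increases strictly up to word $J$ and decreases strictly after it.

Let $d=\lceil5\log n\rceil$. The probability that some $d$ consecutive features are all absent is at most $n(2/3)^d\le1/n$. Outside this event, some word is true. Moreover, any true word at distance at least $d$ from $J$ is beaten by a nearer true word on the same side. In the limit $\alpha\to\infty$, we therefore have $|U-J|<d$ with probability at least $1-1/n$. It follows that

$$H(J|U)\le\log2+\log(2d)+\frac{\log n}{n}.$$

Since $J$ is a function of $M$, we conclude that $I(M;U)\ge H(J)-H(J|U)\ge\log n-\log\log n-O(1)$. ∎
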